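# Minimax Error Bounds for Integration with an Auxiliary Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling with a learned proposal consumes two resources: $N$ auxiliary draws from the target and $n$ evaluations of its unnormalized density. Existing theory bounds the error of particular schemes, but does not say what these resources can achieve.

We determine, up to logarithmic factors, the minimax error over all adaptive algorithms for targets with a Hölder log-density and effective volume $M$. For normalizing constants and $N,n<M$, the squared relative error is $n^{-1}\sup_{k\ge1}(M/n)^{1/(k+1)}(n/N)^{1/k}$, capped at one. This rate has infinitely many phase transitions. It is attained by a new estimator of Good–Turing type, while importance sampling loses a polynomial factor however its proposal is learned. For $N\ge M$ we identify the range in which a defensive kernel density proposal is optimal among all algorithms. For expectations of bounded functions, combining the two resources gains nothing over using the better one alone.

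**Keywords.** Importance sampling • data-driven proposal distributions • normalizing constants • minimax rates • Good–Turing estimation

**2020 Mathematics Subject Classification.** 65C05 • 62C20 • 62G05 • 65Y20

## 1 Introduction

Many computations in Bayesian inference concern a distribution $P$ with density $p=e^{-V}/\mathcal Z$, where $V$ is expensive to evaluate. The quantities of interest are

$$\mathcal I(f)=\int fp\qquad\text{and}\qquad \mathcal Z=\int e^{-V}.$$

Often an auxiliary sample $Z_1,\dots,Z_N$ from $P$ is available from data or earlier simulations. One can fit a proposal $\hat q$ to it, for instance a kernel density estimator (KDE), and spend $n$ evaluations of $V$ on importance sampling (IS).

Aeckerle-Willems, Klebanov and Weissmann (2026) bound the error of this pipeline jointly in $N$ and $n$, and use their bounds to discuss how the two should be balanced. Their Remark 3.1 also covers auxiliary samples from the optimal IS distribution, as in rare event simulation. In that case the integral sought is a normalizing constant. Upper bounds for one scheme leave the underlying question open: *what is the smallest error achievable with $N$ draws and $n$ evaluations, and does importance sampling achieve it?*

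The answer involves a third parameter, the effective volume $M$. This is the number of cells needed to approximate $V$ by piecewise polynomials to constant accuracy. It is large for concentrated or highly multimodal targets. Density estimation works when $N\gg M$, which we call the *dense* regime. In the *sparse* regime $N\ll M$, most of the mass can lie in cells that the sample has never visited.

**Contributions.** The rates below hold up to logarithmic factors.

**(C1) The minimax rate for normalizing constants.** Theorem 6.1 gives matching upper and lower bounds in both regimes. For $N,n<M$, the squared relative error is

$$\min\Big\{1,\ \frac1n\,\sup_{k\in\mathbb N}\Big(\frac Mn\Big)^{\frac1{k+1}}\Big(\frac nN\Big)^{\frac1k}\Big\}.\tag{1.1}$$

The optimal estimator compares cells visited $k$ times with cells visited $k+1$ times, for a $k$ chosen from the data. The least favourable targets have cell masses with a discrete lognormal profile.

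**(C2) When learned proposals are optimal.** In the sparse regime, the squared error of IS is at least $\min\{1,M/(Nn)\}$ for every way of learning the proposal. For example, with $N=M^{1/2}$, IS needs $M^{1/2}$ evaluations to reach constant accuracy, whereas the optimal number is $M^{1/10}$. In the dense regime, for smoothness two, a defensive KDE is minimax optimal until $n$ is so large that the auxiliary sample can be discarded (Theorem 6.2).

**(C3) The minimax rate for expectations.** For bounded $f$, no algorithm improves in the worst case on the better of the sample mean and a quadrature rule that ignores the sample (Theorem 6.3).

**Outline.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 contain the upper and lower bounds. Section 6 combines them and draws the consequences for IS. Two proofs are deferred to Appendix A.

## 2 Related Work

For a fixed proposal, the sample size required by IS is described by Chatterjee and Diaconis (2018) and Block and Shetty (2026). Nonparametric proposals were analysed by Zhang (1996), and defensive mixtures by Hesterberg (1995). Bridge sampling (Meng and Wong, 1996) uses draws from both the target and the proposal; see Micaletto (2026) for finite-sample bounds. There the density is evaluated at the draws, whereas our algorithms may evaluate it anywhere.

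Another line of work uses evaluations alone. The randomized integration rate for smooth functions is due to Bakhvalov (1959), and Holzmüller and Bach (2023) study normalizing constants for smooth log-densities. The rate $r_{\rm ev}$ below and the use of an interpolant as proposal come from this literature. Hiding mass in narrow wells is a standard device for lower bounds; see He and Zhang (2025). Dividing a local integral by a sample frequency is also classical (DiCiccio et al., 1997).

The closest results concern sums of $M$ nonnegative weights. Motwani, Panigrahy and Xu (2007) combine uniform and weight-proportional sampling. Beretta and Tětek (2022) show that order $M^{1/3}\varepsilon^{-4/3}$ such samples are necessary and sufficient for relative error $\varepsilon$, when this number is below $M$. We borrow their dyadic grouping of weights. Braams (2026) discusses Good–Turing estimates of partition functions. In these works every sampled item comes with its weight, which corresponds to $n\ge N$. The supremum in (1.1) is then attained at $k=1$, and $n=N$ recovers the rate of Beretta and Tětek. To our knowledge, the case $n<N$, where the algorithm must choose which draws to evaluate, has not been determined even for finite sums.

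Our upper bound starts from the identity of Good (1953). Our lower bound uses Poissonization and moment matching, as in Raskhodnikova et al. (2009). Its prior is a truncated relative of the discrete distributions that share the moments of the lognormal law (Leipnik, 1981).

## 3 Setup and Notation

Fix $d\ge1$ and $s>0$, and let $\mathbb T^d$ be the unit torus. Let $\mathcal V(M)$ be the set of $V\colon\mathbb T^d\to\mathbb R$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M^{s/d}$. Thus a fixed smooth potential at inverse temperature $\beta$ has $M$ of order $\beta^{d/s}$.

An *algorithm* knows $d,s,M$ and receives i.i.d. $Z_1,\dots,Z_N\sim P$, without their density values. It may evaluate $V$ at $n$ adaptively chosen points and may randomize. Markov chain input is treated in Remark 6.5. The minimax risk is

$$\mathcal R=\inf_{\hat{\mathcal Z}}\ \sup_{V\in\mathcal V(M)}\mathbb E\,\ell(\hat{\mathcal Z}),\qquad \ell(\hat{\mathcal Z})=\min\{1,|\hat{\mathcal Z}/\mathcal Z-1|\}.$$

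Constants $c,C,C_j$ depend only on $d$ and $s$. Put $L=\log M$ and $\Lambda=\log(NnM)$. We write $A\lesssim B$ for $A\le C\Lambda^CB$, and $A\approx B$ if also $B\lesssim A$. The symbol $\asymp$ denotes equality up to constants, and $o(1)$ refers to $M\to\infty$.

**Assumption 3.1 (Sample sizes).** For a sufficiently large $C_0$, we have $N,n,M\ge C_0$, and either $n\le M/L^{C_0}$ or $n\ge C_0M$.

The excluded window is where it becomes possible to inspect every cell, and the risk can drop by a polynomial factor across it. Define $r_{\rm ev}=n^{-1/2}(M/n)^{s/d}$ for $n\ge M$ and $r_{\rm ev}=\infty$ otherwise, and

$$r_{\rm aux}^2=\frac1n\begin{cases}(M/N)^{2s/(2s+d)},&N\ge M,\\[2pt] \sup_{k\ge1}(M/n)^{1/(k+1)}(n/N)^{1/k},&N<M.\end{cases}$$

For $N,n<M$, taking $k\to\infty$ and $k=1$ gives

$$r_{\rm aux}^2\ge\max\big\{1/n,\ \sqrt{M/n}\,/N\big\}.\tag{3.1}$$

Raising to the power $k(k+1)$ shows that, for $r>0$,

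$$nr^2\ge\Big(\frac Mn\Big)^{\frac1{k+1}}\Big(\frac nN\Big)^{\frac1k}\iff M\Big(\frac NM\Big)^{k+1}(nr^2)^{k^2+k-1}\ge r^{-2}.\tag{3.2}$$

The same equivalence holds with both inequalities reversed.

For $m=J^d$, the *cells* are the $m$ cubes $Q_i$ of side $1/J$. We write $w_i=\int_{Q_i}e^{-V}$ and $p_i=w_i/\mathcal Z$. Tensor-product interpolation at $\lceil s\rceil^d$ points of a cell reproduces the Taylor polynomial of $V$ and has a bounded Lebesgue constant. It therefore gives a polynomial $\bar V$ on that cell with

$$|V-\bar V|\le C\eta,\qquad \eta=(M/m)^{s/d}.\tag{3.3}$$

## 4 Upper bounds

### 4.1 Dense auxiliary samples

We integrate over a region using evaluations and measure its probability using draws. Put $C_1=2\lceil s\rceil^d$.

**Lemma 4.1 (Local estimator).** Let $m\ge M$ and let $A$ be a nonempty union of at most $n/C_1$ cells. From $n$ evaluations and $N'$ draws independent of $A$, one can construct $\hat{\mathcal Z}$ with

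$$\mathbb E[\ell(\hat{\mathcal Z})\mid A]\le \frac{C\eta}{\sqrt n}+2\sqrt{\frac{1-P(A)}{N'P(A)}}.$$

**Proof.** Compute $\bar V$ on $A$, and estimate $\int_Ae^{-V}=\mathcal ZP(A)$ by IS with $\lfloor n/2\rfloor$ draws from the density proportional to $\mathbf 1_Ae^{-\bar V}$. By (3.3), the relative variance is at most $C\eta^2/n$. Divide by the sample frequency of $A$, returning any value if it vanishes. The claim follows from $\min\{1,|x/y-1|\}\le2|x-1|+2|y-1|$. ∎

**Proposition 4.2.** Under Assumption 3.1, $\mathcal R\le Cr_{\rm ev}$. If $N\ge M$, then also $\mathcal R\le Cr_{\rm aux}$.

**Proof.** For $n\ge C_0M$, the first claim follows from Lemma 4.1 with $A=\mathbb T^d$ and $m\asymp n$.

For the second, take $m\ge M$ with $m\asymp M(N/M)^{d/(2s+d)}$, so that $\eta^2\asymp m/N\asymp nr_{\rm aux}^2$. If $m\le n/C_1$, take $A=\mathbb T^d$. Otherwise $t=\lfloor\min\{n/C_1,N/2\}\rfloor$ satisfies $cn\le t\le m$. Let $A$ be the union of the cells containing $Z_1,\dots,Z_t$, and let $Y_i$ count these points in $Q_i$. By Cauchy–Schwarz, $t^2\le P(A)\sum_iY_i^2/p_i$. Hence

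$$\mathbb E[1/P(A)]\le t^{-2}\sum_i(t+t^2p_i)=1+m/t\le Cm/n.$$

Apply Lemma 4.1 with the remaining draws and use Jensen's inequality. ∎

### 4.2 Sparse auxiliary samples

Fix $m\asymp M$ with $m\ge M$, large enough that $|V-\bar V|\le\log2$. To *probe* cell $i$, compute $\bar w_i=\int_{Q_i}e^{-\bar V}$, draw $X$ from $e^{-\bar V}/\bar w_i$ on $Q_i$, and record $\hat w=\bar w_ie^{\bar V(X)-V(X)}$. This costs $C$ evaluations. We have $\mathbb E\hat w=w_i$ and $\hat w\in[\bar w_i/2,2\bar w_i]$. A *class* is a set of cells of the form $\mathcal A=\{i:2^{j-1}<\bar w_i\le2^j\}$. A probe reveals the class of its cell.

Suppose that, on a given subset of the cells and for a known $\nu$, we observe independent counts

$$Y_i\sim{\rm Poi}(\lambda_i),\qquad \lambda_i=\nu p_i\le1,\qquad \sum_i\lambda_i\ge\nu/2.\tag{4.1}$$

All sums and classes below are restricted to this subset. With $\pi_i(k)=\mathbb P(Y_i=k)$, put

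$$A_k=\sum_i\pi_i(k),\qquad a_k(\mathcal A)=\sum_{i\in\mathcal A}\pi_i(k),\qquad b_k(\mathcal A)=\sum_{i\in\mathcal A}w_i\pi_i(k).$$

Good's identity $\lambda_i\pi_i(k)=(k+1)\pi_i(k+1)$ gives, for every nonempty class and every $k\ge0$,

$$\mathcal Z=\frac{\nu\,b_k(\mathcal A)}{(k+1)\,a_{k+1}(\mathcal A)}.\tag{4.2}$$

It is therefore enough to find one pair $(\mathcal A,k)$ for which both terms can be estimated.

**The estimator.** The parameters are an integer $t$ and a threshold $I$. Let $K=\lceil L\rceil$.

1. For $k=0,\dots,K$, let $S_k=\{i:Y_i=k\}$. If $S_k$ is nonempty, draw $t$ cells from it uniformly with replacement and probe them.
2. Let $h_k(\mathcal A)$ be the number of these draws that lie in $\mathcal A$. Put $\hat a_k(\mathcal A)=|S_k|h_k(\mathcal A)/t$. Let $\hat b_k(\mathcal A)$ be $|S_k|/t$ times the sum of their values $\hat w$.
3. Call $\mathcal A$ *detected at $k$* if $h_k(\mathcal A)\ge I$ and $\hat a_k(\mathcal A)\ge I$.
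4. Choose any class detected at two consecutive counts $k,k+1$, and return (4.2) with $\hat b_k$ and $\hat a_{k+1}$. If there is none, return $0$.

**Lemma 4.3 (Good–Turing estimator).** Assume (4.1) and $M\ge C_0$. Put $x=\nu/(6m)$ and $B=t/(16IL^4)$. Suppose that $I\ge L^2$, $B\ge3$, and

$$mx\ge4IL^2,\qquad mx^{k+1}B^{k^2+k-1}\ge4IL^2\quad\text{for all }k\ge1.\tag{4.3}$$

Then $\ell(\hat{\mathcal Z})\le C\sqrt{L/I}$ with probability at least $1-C/M$.

**Proof.** *Step 1 (Accuracy).* Call a class *relevant* if it contains a cell with $\lambda_i\ge m^{-2}$. There are at most $CL\le L^2/2$ relevant classes. The other cells have total mean at most $1/m$. With probability at least $1-1/m$ they all lie in $S_0$, and then their classes cannot be chosen.

By Bernstein's inequality, a sum $X$ of independent $[0,1]$-valued variables satisfies

$$|X-\mathbb EX|\le C\big(\sqrt{L\,\mathbb EX}+L\big)$$

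except with probability $M^{-2}$. On this event, $X/\mathbb EX=1+O(\sqrt{L/I})$ whenever $\max\{X,\mathbb EX\}\ge I/100$.

For each relevant class $\mathcal A$, with index $j$, and each $k\le K$, apply this bound to $|S_k|$, $|\mathcal A\cap S_k|$ and $2^{-j-1}\sum_{i\in\mathcal A\cap S_k}w_i$. Conditionally on the counts, apply it to $h_k(\mathcal A)$ and to the corresponding sum of $2^{-j-1}\hat w$. Each weighted sum lies between $1/8$ and $1$ times its unweighted version. All $O(L^2)$ bounds hold together with probability at least $1-C/M$.

On this event, detection at $k$ implies that $\hat a_k/a_k$ and $\hat b_k/b_k$ equal $1+O(\sqrt{L/I})$. By (4.2), any chosen class gives the asserted accuracy.

Call a relevant class *visible at $k$* if

$$a_k(\mathcal A)\ge4I\qquad\text{and}\qquad t\,a_k(\mathcal A)\ge8IA_k.$$

On the same event, visibility gives $|\mathcal A\cap S_k|\ge a_k/2\ge2I$ and $|S_k|\le2A_k$. The conditional mean of $h_k$ is then at least $2I$, so the class is detected at $k$.

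*Step 2 (Some class is visible at two consecutive counts).* Suppose not. We prove by induction that, for $1\le k\le K$,

$$A_k/A_{k-1}\ge xB^{2k-2},\qquad A_k\ge mx^kB^{k(k-1)}.\tag{4.4}$$

For $k=1$, this follows from $A_1\ge\nu/(2e)\ge mx$ and $A_0\le m$.

Assume (4.4) for some $k<K$. By (4.3), $A_k\ge4IL^2$. Irrelevant classes contribute at most $1/m$ to $A_k$, so some relevant class has $a_k\ge A_k/L^2$. This class is visible at $k$, hence not at $k-1$ or $k+1$.

Since $\lambda_i\le1$, we have $a_{k-1}\ge a_k\ge4I$. Invisibility at $k-1$ therefore means $a_{k-1}<8IA_{k-1}/t$. Cauchy–Schwarz gives $a_{k-1}a_{k+1}\ge\frac{k}{k+1}a_k^2$, and thus

$$a_{k+1}\ge\frac{a_k^2}{2a_{k-1}}\ge B\,\frac{A_k^2}{A_{k-1}}\ge mx^{k+1}B^{k^2+k-1}\ge4I.$$

Invisibility at $k+1$ now forces

$$A_{k+1}>\frac{t\,a_{k+1}}{8I}\ge B^2\frac{A_k^2}{A_{k-1}},$$

which proves (4.4) for $k+1$.

At $k=K$ we obtain $A_K/A_{K-1}\ge9^{K-1}/m>1$. This is impossible, because $\lambda_i\le1$ makes $A_k$ nonincreasing. ∎

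**Theorem 4.4 (Sparse upper bound).** Under Assumption 3.1, if $N,n<M$, then $\mathcal R\le CL^6r_{\rm aux}$.

**Proof.** Write $r=r_{\rm aux}$ and $I=r^{-2}L^{-9}$. We may assume $I\ge L^2$, since otherwise the claim is trivial. By (3.1), $\min\{N,n\}\ge r^{-2}\ge L^{11}$. Events of probability $O(1/M+e^{-cN})$ therefore contribute $O(r)$ to the risk.

Split the sample into three batches of size $\lfloor N/3\rfloor$. Let $H$ be the union of the cells containing at least $C_2L$ points of the first batch. For suitable $C_2,C_3$, Chernoff's bound shows that, with probability at least $1-1/M$, cells in $H$ have $Np_i\ge1$ and all other cells have $Np_i\le C_3L$.

Suppose that at least $3/8$ of the second batch lies in $H$. Outside an event of probability $e^{-cN}$, this implies $P(H)\ge1/4$. Let $A$ consist of $\lfloor n/C_1\rfloor$ cells of $H$, or all of them if there are fewer. Then $NP(A)\ge c\min\{N,n\}$, and Lemma 4.1 with the third batch gives risk $O(r)$.

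In the opposite case we may likewise assume $P(H)\le1/2$. Take ${\rm Poi}(\nu)$ points of the third batch, with $\nu=N/(C_3L)$. The batch is large enough except with probability $e^{-cN}$. The counts in the cells outside $H$ satisfy (4.1).

Run the Good–Turing estimator with $t=\lfloor cn/L\rfloor$, which respects the budget. Then $B\ge nr^2L^3\ge3$ and $x\ge cN/(LM)$. By (3.2) and $k+1\le2(k^2+k-1)$,

$$mx^{k+1}B^{k^2+k-1}\ge r^{-2}(c/L)^{k+1}L^{3(k^2+k-1)}\ge r^{-2}\ge4IL^2.$$

Also $mx=\nu/6\ge cr^{-2}/L\ge4IL^2$. Lemma 4.3 gives error $C\sqrt{L/I}=CL^5r$. ∎

## 5 Lower bounds

We use two priors on $V$, indexed by $\theta\in\{0,1\}$. Suppose that the resulting laws of the algorithm's observations are within total variation distance $1/4$. Suppose also that, with probability at least $7/8$ under prior $\theta$, $\log\mathcal Z$ lies in a set $T_\theta$, where $T_0$ and $T_1$ are at distance at least $\varepsilon\in(0,1]$. Then $\mathcal R\ge c\varepsilon$, because a more accurate estimator would test between the priors (cf. Tsybakov, 2009, Section 2.7.4).

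We also replace the sample by Poisson counts. Let $P$ be a mixture of known components, and let $Y_i$ be independent Poisson variables with means proportional to the mixture weights. List each label $i$ exactly $Y_i$ times, shuffle the list, and draw from the components of the first $N$ labels. Given $\sum_iY_i\ge N$, this produces an i.i.d. sample from $P$. It does not require knowledge of the proportionality constant.

### 5.1 Dense auxiliary samples

**Proposition 5.1.** Under Assumption 3.1,

$$\mathcal R\ge\frac{c}{\Lambda\sqrt n}\Big(\frac M{m_*}\Big)^{s/d},\qquad m_*=\max\big\{n,\ M,\ M(N/M)^{d/(2s+d)}\big\}.$$

**Proof.** Choose $m=J^d\asymp m_*$ with $m\ge C_4m_*$. Let $\phi_i(x)=\phi(Jx-i)$ be a smooth partition of unity, with $\phi\ge0$ compactly supported in $(-1,1)^d$. Let $u_i$ be i.i.d. with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put

$$e^{-V}=\sum_ie^{a(u_i+\theta\delta)}\phi_i,\qquad a=\frac{c}{\Lambda}\Big(\frac Mm\Big)^{s/d},\qquad\delta=\frac{c_1}{\sqrt n}.$$

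The coefficients are $1+O(a)$, so $V$ has Hölder constant at most $Cam^{s/d}\le M^{s/d}$. An evaluation depends on at most $2^d$ of the numbers $u_i+\theta\delta$, and we reveal them.

The target is a mixture of the densities $m\phi_i$. Supply counts $Y_i\sim{\rm Poi}(\mu e^{au_i})$ with $\mu=4N/m$. Their law does not depend on $\theta$, and their sum is at least $N$ except with probability $e^{-cN}$. With probability $1-o(1)$, all of them satisfy

$$|Y_i-\mu|\le C\big(a\mu+\sqrt{\mu\Lambda}+\Lambda\big).$$

Our choices give $a\le C/\Lambda$ and $a^2\mu\le C/\Lambda^2$. On this event, the derivative $a(Y_i-\mu e^{au})$ of each log-likelihood is therefore bounded on $[-2,2]$.

Given such counts, the $u_i$ are independent. The square root of each posterior density is supported in $[-1,1]$ and is $C$-Lipschitz on $\mathbb R$. Its shift by $\delta$ thus has Hellinger affinity at least $1-C\delta^2$ with it. By induction over the revealed numbers, the two transcripts have affinity at least $(1-C\delta^2)^{2^dn}$. This is close to one if $c_1$ is small.

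Finally, $\mathcal Z=e^{\theta a\delta}m^{-1}\sum_ie^{au_i}$. The average has standard deviation $O(a/\sqrt m)$, which is a small multiple of $a\delta$ if $C_4$ is large. Hence $\mathcal R\ge ca\delta$. ∎

### 5.2 Sparse auxiliary samples

At a logarithmic cost in volume, the cell masses can be prescribed freely.

**Lemma 5.2 (Prescribed cell masses).** Let $M\ge C_0$. There are $m=J^d\asymp M/L^{d/s}$ with $J$ even, probability densities $g_i$ on the cells, and $\gamma\ge cM^4$ with the following property. For any $\omega_1,\dots,\omega_m\in\{0\}\cup[1/M,1]$ there is $V\in\mathcal V(M)$ whose restriction to $Q_i$ depends only on $\omega_i$, and

$$e^{-V}=\gamma\sum_i\omega_ig_i+R,\qquad0\le R\le1.$$

**Proof.** Fix smooth $[0,1]$-valued bumps $\chi,\psi$ supported inside the unit cube. Let $\chi=1$ on a cube $Q'$ containing the support of $\psi$, and let $\psi=1$ on a smaller cube. Rescale these objects to each cell.

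On $Q_i$, set $V=0$ if $\omega_i=0$, and $V=-5L\psi_i-\chi_i\log\omega_i$ otherwise. The Hölder constant is at most $CLm^{s/d}$, which is at most $M^{s/d}$ for suitable $m$. Take $\gamma g_i=e^{5L\psi_i}\mathbf 1_{Q_i'}$, so that $\gamma\ge cM^5/m$. Outside the cubes $Q_i'$ with $\omega_i>0$, we have $e^{-V}\le1$. ∎

If $\sum_i\omega_i\ge1$ and $N\le M$, replacing $P$ by the mixture proportional to $\sum_i\omega_ig_i$ changes the law of the sample by $O(M^{-3})$ in total variation. We make this replacement from now on.

**Theorem 5.3 (Sparse lower bound).** Under Assumption 3.1, if $N,n<M$, then $\mathcal R\gtrsim\min\{1,r_{\rm aux}\}$.

The priors contain $k$ types of occupied cell. A cell visited $j\le k$ times is almost always of type $j$, so evaluating it tells little. The type frequencies are tuned so that the two priors give the same probabilities to the counts $1,\dots,k$, although their total weights differ.

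**Proof.** *Step 1 (Parameters).* Write $r=\min\{1,r_{\rm aux}\}$ and $\alpha=d/s+1$. Take $m$ from Lemma 5.2, so that $1\le M/m\le L^\alpha$.

Proposition 5.1 gives $\mathcal R\gtrsim n^{-1/2}$, so we may assume $nr^2\ge L^{2\alpha+3}$. We may also assume $Nr^2\ge L^{2\alpha+5}$. Indeed, (3.1) gives $Nr_{\rm aux}^2\ge L^{C_0/2}$. If $N<L^{2\alpha+5}$, raising $N$ to $\lceil L^{2\alpha+5}\rceil$ keeps $r=1$ and cannot increase the risk. Set

$$\nu=4N,\qquad B=\frac{nr^2}{L^{2\alpha+1}}\ge L^2,\qquad\varepsilon=\frac r{L^{\alpha+2}},\qquad G_k=m\Big(\frac\nu m\Big)^{k+1}B^{k^2+k-1}.$$

The terms of the supremum defining $r_{\rm aux}$ tend to one, and the $k$th is at most $M^{1/k}$. So some term with $k\le L$ is at least $nr^2$. For this $k$, (3.2) yields

$$G_k\le r^{-2}(4L^\alpha)^{k+1}L^{-(2\alpha+1)(k^2+k-1)}\le r^{-2}.$$

From now on, let $k\le L$ be the smallest positive integer with $G_k\le r^{-2}$. For $1\le j\le k$, define

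$$f_j=B^{-j^2},\qquad\lambda_j=\frac\nu mB^{2j-1}.$$

If $k\ge2$, then $B\lambda_k=G_k/G_{k-1}<1$. If $k=1$, then $\lambda_1=G_1/\nu\le1/(\nu r^2)$. In both cases, $1/M\le\lambda_j\le L^{-2}$ for all $j$. For each $y$, as a function of $j$,

$$f_j\lambda_j^y\ \propto\ B^{-(j-y)^2}.\tag{5.1}$$

*Step 2 (The priors).* Cells receive independent types in $\{0,\dots,k\}$. Type $j\ge1$ has $\omega_i=\lambda_j$, type $0$ has $\omega_i=0$, and $V$ is given by Lemma 5.2.

- Under prior $0$, type $j\ge1$ has probability $f_j$, and we supply counts $Y_i\sim{\rm Poi}(\omega_i)$.
- Under prior $1$, it has probability $f_j\xi_j$, and we supply counts $Y_i\sim{\rm Poi}(e^{-\varepsilon}\omega_i)$.

We choose $\xi$ so that $\mathbb P_0(Y_i=y)=\mathbb P_1(Y_i=y)$ for $1\le y\le k$. Put $z_j^0=e^{-\lambda_j}$ and $z_j^1=\xi_j\exp(-e^{-\varepsilon}\lambda_j)$. By (5.1), the requirement is

$$Tz^1={\rm diag}(e^{y\varepsilon})\,Tz^0,\qquad T=\big(B^{-(j-y)^2}\big)_{y,j=1}^k.$$

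In the $\ell^\infty$ operator norm, $T={\rm Id}+O(1/B)$. Since $k\varepsilon=o(1)$, the solution satisfies

$$z^1-z^0=T^{-1}{\rm diag}(e^{y\varepsilon}-1)Tz^0={\rm diag}(e^{y\varepsilon}-1)z^0+O(k\varepsilon/B).$$

Consequently

$$\xi_j=e^{j\varepsilon}+O(\varepsilon/L),\qquad z_j^1/z_j^0=1+O(k\varepsilon).\tag{5.2}$$

In particular, prior $1$ is well defined.

*Step 3 (Separation).* We have $mf_j\lambda_j=\nu B^{-(j-1)^2}$. The mean of $\sum_i\omega_i$ therefore lies in $[\nu,2\nu]$ under prior $0$. By (5.2), it is larger by at least $\nu\varepsilon/2$ under prior $1$. Both variances are $O(\nu)=o(\nu^2\varepsilon^2)$, because $\nu\varepsilon^2\ge L$.

Since $\mathcal Z=\gamma\sum_i\omega_i+O(1)$, the typical values of $\log\mathcal Z$ are separated by $c\varepsilon$. Moreover, $\sum_iY_i\ge N$ with probability $1-o(1)$.

*Step 4 (Information in the counts).* The laws of one count agree on $1,\dots,k$. At $y>k$, their ratio is $e^{-y\varepsilon}(1+O(k\varepsilon))=1+O(y\varepsilon)$. Their difference at $0$ is minus the sum of the differences at $y>k$, and $\mathbb P_0(Y_i=0)\ge1/2$. Bounding this term by Cauchy–Schwarz, we find that the $\chi^2$-divergence is at most

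$$C\varepsilon^2\sum_{y>k}y^2\,\mathbb P_0(Y_i=y)\le C\varepsilon^2\sum_{j\le k}f_j\lambda_j^{k+1}\le C\varepsilon^2f_k\lambda_k^{k+1}=\frac{C\varepsilon^2G_k}m.$$

The Kullback–Leibler divergence between the full count vectors is thus at most $C\varepsilon^2r^{-2}=o(1)$.

*Step 5 (Information in the evaluations).* Let each evaluation reveal the type of its cell. Given the counts, the types are independent. Given $Y_i=y\ge1$, type $j\ge1$ has probability proportional to $B^{-(j-y)^2}z_j^\theta$. Given $Y_i=0$, it has probability $f_jz_j^\theta/\mathbb P_\theta(Y_i=0)$.

In every case, the type equals $\min\{y,k\}$ with probability $1-O(1/B)$. By (5.2), the probability of each other type changes between the priors by a factor $1+O(k\varepsilon)$. So the two conditional laws have $\chi^2$-divergence $O(k^2\varepsilon^2/B)$, uniformly in $y$.

By the chain rule, $n$ adaptive evaluations add at most $Cnk^2\varepsilon^2/B\le C/L$ to the Kullback–Leibler divergence. Pinsker's inequality and Step 3 give $\mathcal R\ge c\varepsilon$. ∎

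## 6 Minimax rates and importance sampling with KDE proposals

We now combine the bounds of Sections 4 and 5.

**Theorem 6.1 (Minimax rate for normalizing constants).** Under Assumption 3.1,

$$\mathcal R\approx\min\{1,\ r_{\rm aux},\ r_{\rm ev}\}.$$

**Proof.** For $N,n<M$, use Theorems 4.4 and 5.3. Otherwise, the right-hand side equals $n^{-1/2}(M/m_*)^{s/d}$, where for $N<M\le n$ we use $r_{\rm aux}\ge n^{-1/2}\ge r_{\rm ev}$. The claim then follows from Propositions 4.2 and 5.1. ∎

For a learned proposal $\hat q>0$, the IS estimator of the normalizing constant is

$$\hat{\mathcal Z}_{\rm IS}=\frac1n\sum_{i=1}^n\frac{e^{-V(X_i)}}{\hat q(X_i)},$$

where the $X_i$ are conditionally i.i.d. with density $\hat q$.

**Theorem 6.2 (Importance sampling with learned proposals).** Let Assumption 3.1 hold.

(a) Let $N,n<M$. For every rule that constructs $\hat q$ from the auxiliary sample and up to $n$ additional adaptive evaluations,

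$$\sup_{V\in\mathcal V(M)}\mathbb E\,\ell(\hat{\mathcal Z}_{\rm IS})\gtrsim\min\big\{1,\sqrt{M/(Nn)}\big\}.$$

(b) Let $s=2$, and let $\hat q=(1-\delta)\hat q_N+\delta$, where $\hat q_N$ is the KDE with a uniform kernel on a cube. For suitable bandwidth and $\delta$,

$$\sup_{V\in\mathcal V(M)}\mathbb E\,\ell(\hat{\mathcal Z}_{\rm IS})\lesssim n^{-1/2}\max\big\{(M/N)^{1/2},\ (M/N)^{2/(d+4)}\big\}.$$

In particular, this estimator is minimax optimal up to logarithms if $N\ge M$ and $n\le M(N/M)^{d/(d+4)}$.

**Proof.** See Appendix A. ∎

For a known function $f$, let $\mathcal R_f$ be the minimax value of $\mathbb E|\hat{\mathcal I}-\mathcal I(f)|$ over the same algorithms and targets.

**Theorem 6.3 (Minimax rate for expectations).** Under Assumption 3.1,

$$\sup_{|f|\le1}\mathcal R_f\approx\min\{N^{-1/2},\ r_{\rm ev}\}.$$

The lower bound holds for the indicator of $\{0\le x_1<1/2\}$.

**Proof.** See Appendix A. ∎

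**Remark 6.4 (Balancing $N$ and $n$).** Up to logarithms, $\mathcal Z$ can be estimated to small constant error in the sparse regime exactly when

$$\min_{k\ge1}\ N^{1+1/k}\,n^{k+1-1/k}\ge M.$$

IS requires $Nn\ge M$. Table 6.1 gives examples. Relative to the Monte Carlo rate $1/n$, IS inflates the squared error by $M/N$. For $n\le N$, the optimal inflation factor is at most $\sqrt{M/N}$.

| Auxiliary draws $N$ | Evaluations needed by IS | Optimal number of evaluations | Critical order $k$ |
|---|---|---|---|
| $M^{1/3}$ | $M^{2/3}$ | $M^{1/3}$ | 1 |
| $M^{1/2}$ | $M^{1/2}$ | $M^{1/10}$ | 2 |
| $M^{2/3}$ | $M^{1/3}$ | $M^{2/57}$ | 4 |
| $M^{3/4}$ | $M^{1/4}$ | $M^{3/164}$ | 6 |

*Table 6.1: Evaluations required for constant relative error, up to logarithmic factors.*

**Remark 6.5 (Markov chain input).** Suppose that the sample comes from a possibly non-stationary chain with transition kernel $T$ satisfying

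$$\|T^j(x,\cdot)-P\|_{\rm TV}\le W(x)\varrho^j,\qquad \varrho<1,\qquad \sup_k\mathbb EW(Z_k)<\infty.$$

By successive coupling, the states $Z_{1+j},Z_{1+2j},\dots$ are within total variation distance $O(N\varrho^j)$ of an i.i.d. sample. Taking $j$ proportional to $\Lambda$ preserves all the upper bounds up to logarithms. The constants then also depend on $\varrho$ and $\sup_k\mathbb EW(Z_k)$.

**Remark 6.6 (Scope).** The lower bounds remain valid if an evaluation also returns derivatives of $V$, since the information revealed in the proofs determines $V$ near the evaluation point. We count only draws and evaluations, not arithmetic operations. The logarithmic factors and the dependence on $d$ have not been optimized.

## Appendix A Omitted Proofs

**Proof of Theorem 6.2(a).** If $N>M/L^{C_0}$, the claim follows from the bound $\mathcal R\gtrsim n^{-1/2}$ of Proposition 5.1, whose proof applies equally to $2n$ evaluations. So let $N\le M/L^{C_0}$.

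In Lemma 5.2, set $\omega_i=1$ on a uniformly random set of $S=100N$ cells, and $\omega_i=0$ elsewhere. At most $N+n\le m/2$ cells are inspected while $\hat q$ is learned. Given that history, the undiscovered occupied cells form a uniform subset of the uninspected cells. Their union $U$ satisfies

$$\mathbb E\int_U\hat q\le\frac{2S}m,\qquad\mathbb EP(U^c)\le\frac NS+\frac{2n}m+o(1)\le\frac1{50}.$$

Put $v=m/(100S)\ge2$. Since $P(p<v\hat q)\le P(U^c)+v\int_U\hat q$, Markov's inequality shows that $P(p\ge v\hat q)\ge1/2$ with probability at least $1/2$.

Fix such a pair $(p,\hat q)$. Let $\rho=p/\hat q$ and $\rho_i=\rho(X_i)$. Their average $\bar\rho=\hat{\mathcal Z}_{\rm IS}/\mathcal Z$ is nonnegative with mean one, so $\mathbb E\ell\ge\mathbb E(1-\bar\rho)_+=\frac12\mathbb E|\bar\rho-1|$. The Marcinkiewicz–Zygmund inequality gives

$$\mathbb E\ell\ge\frac cn\,\mathbb E\Big(\sum_i\rho_i^2\mathbf 1_{\{\rho_i\ge v\}}\Big)^{1/2}.\tag{A.1}$$

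Suppose that $P(v\le\rho\le n)\ge1/4$. Then $Y=n^{-1}\sum_i\rho_i\mathbf 1_{\{v\le\rho_i\le n\}}$ has $\mathbb EY\ge1/4$ and $\mathbb EY^2\le2$. By the Paley–Zygmund inequality, $\mathbb E\sqrt Y\ge c$. So (A.1) is at least $c\sqrt{v/n}$.

Otherwise $P(\rho>n,\rho\ge v)\ge1/4$. Each $\rho_i$ exceeds $n$ with probability at most $1/n$. Restricting to the event that exactly one does so bounds the expectation in (A.1) below by $\frac n4(1-1/n)^{n-1}$. Hence $\mathbb E\ell\ge c$. Since $v\approx M/N$, the claim follows. ∎

**Proof of Theorem 6.2(b).** Take a kernel cube of side $m^{-1/d}$, and set

$$m=\Lambda^d\max\{M,M(N/M)^{d/(d+4)}\},\qquad\tau=C_5\Lambda m/N,\qquad\delta=\min\{\tau,1/2\}.$$

Then $\eta=(M/m)^{2/d}\le\Lambda^{-2}$. Since $\nabla V$ is $CM^{2/d}$-Lipschitz, we have $|\nabla V|^2\le CM^{2/d}(V-\min V)$. Integrating near a minimizer gives $p\le CM$. If $p(x)\ge1/N$ and $y$ lies in the kernel cube around $x$, it follows that

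$$p(y)=p(x)\big(1-\nabla V(x)\cdot(y-x)+O(\eta\Lambda)\big)\in[p(x)/2,\,2p(x)].$$

Thus $\mathbb E\hat q_N=p\,(1+O(\eta\Lambda))$ wherever $p\ge1/N$. Exchanging $x$ and $y$ shows that $\mathbb E\hat q_N\le2/N$ elsewhere.

On $\{p\le\tau\}$, use $(p-\hat q)^2/\hat q\le p^2/\delta+\hat q$. The expected integral over this set is $O(\tau)$ for either value of $\delta$.

On $\{p>\tau\}$, Chernoff's bound gives $\hat q_N\ge p/4$ except with probability $(NM)^{-5}$, if $C_5$ is large. On the exceptional event, $(p-\hat q)^2/\hat q\le CM^2N$. The remaining contribution is at most

$$8\,\mathbb E(p-\hat q)^2/p\le C\big(m/N+\eta^2\Lambda^2p+\delta^2p+\delta^2/p\big).$$

Integrating and adding the two regions gives

$$\mathbb E(\hat{\mathcal Z}_{\rm IS}/\mathcal Z-1)^2=\frac1n\,\mathbb E\int\frac{(p-\hat q)^2}{\hat q}\le\frac Cn(\tau+\eta^2\Lambda^2),$$

which is the stated rate. Optimality follows from Theorem 6.1. ∎

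**Proof of Theorem 6.3.** *Step 1 (Upper bound).* The sample mean has error at most $N^{-1/2}$. For $n\ge C_0M$, interpolate on $m\asymp n$ cells and let $q\propto e^{-\bar V}$. For $g\in\{1,f\}$,

$$\frac{\int ge^{-V}}{\int e^{-\bar V}}=\int gq+\int g\,(e^{\bar V-V}-1)\,q.$$

The first term is known. By (3.3), Monte Carlo estimates the second with error $O(\eta/\sqrt n)$. For $g=1$ the left-hand side is at least $c$. So the ratio of the two estimates, clipped to $[-1,1]$, has error $O(r_{\rm ev})$.

*Step 2 (Dense prior).* Let $f$ be the stated indicator. We use the testing argument of Section 5 with $\mathcal I(f)$ in place of $\log\mathcal Z$.

In the proof of Proposition 5.1, replace $u_i+\theta\delta$ by $v_i=u_i+\theta\delta\sigma_i$. Here $\sigma_i=1$ if $f=1$ on the support of $\phi_i$, and $\sigma_i=0$ otherwise. Take

$$\delta=c_1\min\{n^{-1/2},(a\sqrt N)^{-1}\},\qquad Y_i\sim{\rm Poi}(\mu e^{av_i}).$$

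Conditioning on $u$ shows that the count vectors have Kullback–Leibler divergence at most $CN(a\delta)^2$, which is small.

Given typical counts, the posterior of $v_i$ is its prior, shifted by at most $\delta$, times a likelihood that does not depend on $\theta$ and has bounded logarithmic derivative. Each revealed number therefore again has affinity at least $1-C\delta^2$.

The value $\mathcal I(f)$ shifts by at least $ca\delta$ between the priors and fluctuates by $O(a/\sqrt m)$. Since $a^2N\le Cm/\Lambda^2$ and $m\ge C_4n$, the shift dominates. Hence

$$\mathcal R_f\gtrsim\min\{N^{-1/2},\,n^{-1/2}(M/m_*)^{s/d}\}.$$

If $m_*=n$, the second term is $r_{\rm ev}$. If $m_*>n$ and either $N\ge M$ or $N\ge n$, it is at least $N^{-1/2}$.

*Step 3 (Sparse prior).* It remains to treat $N<n\le M/L^{C_0}$. Use Lemma 5.2, and let $\sigma_i$ be the value of $f$ on $Q_i$. Occupy each cell independently with probability $\kappa(1+\theta\varepsilon\sigma_i)$, where $\kappa=LN/m$ and $\varepsilon=c_1/\sqrt N$. Give occupied cells the weight $\omega_i=4/L$, and supply $Y_i\sim{\rm Poi}(\omega_i)$. The total count is at least $N$ except with probability $O(1/N)$.

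A count is nonzero with probability $O(\kappa/L)$, and the probability of each nonzero value changes by a factor $1+O(\varepsilon)$. So the counts contribute $O(N\varepsilon^2)$ to the Kullback–Leibler divergence.

A cell with a positive count is known to be occupied. A cell with count zero is occupied with probability $O(\kappa)$, again changed by a factor $1+O(\varepsilon)$. The evaluations therefore contribute $O(n\kappa\varepsilon^2)=O(N\varepsilon^2)$, since $nL\le m$. Both contributions are small for small $c_1$.

Up to $O(M^{-4})$, $\mathcal I(f)$ is the fraction of occupied cells with $\sigma_i=1$. It shifts by at least $c\varepsilon$ and fluctuates by $O((LN)^{-1/2})=o(\varepsilon)$. Thus $\mathcal R_f\ge cN^{-1/2}$. ∎
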